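\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{On Two-Threshold Routing between Highest-Bidder-First and FIFO Services: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers with different delay costs choose between a highest-bidder-first (HBF) queue and a FIFO queue with a fixed price. Bodas and Manjunath showed that if two thresholds satisfy a price condition and an indifference condition, then it is an equilibrium for the customers between the thresholds to use the FIFO queue and for the others to bid. We give a short proof of this theorem in its original setting of stable queues and continuously distributed delay costs. One identity settles the choice of bid and the choice of server together. No earlier result on equilibrium bidding is used.
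\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a job can be sent to either of two workshops. One posts a price and works through its jobs in order of arrival. The other lets each client name a payment and always starts the best-paying job next. A client who cannot see the backlogs seems to face two decisions: where to go, and how much to offer. But only two numbers matter to the client, the payment and the expected delay. We use this to treat the two decisions as one.

Formally, Poisson arrivals with different costs per unit delay choose between two servers. The first follows the non-preemptive highest-bidder-first (HBF) discipline of Kleinrock \cite{Kleinrock67}. The second is a FIFO server with an admission price. In a Wardrop equilibrium \cite{Wardrop52}, no customer can lower its cost by acting differently.

The equilibrium bids for an HBF server on its own are due to Lui \cite{Lui85} and to Glazer and Hassin \cite{Glazer86}. Bodas, Ali and Manjunath \cite{Bodas14} placed a free FIFO server beside it and obtained a single-threshold equilibrium. For a priced FIFO server, Bodas and Manjunath \cite[Theorem~2]{Bodas16} gave conditions on two thresholds under which it is an equilibrium for exactly the intermediate customers to choose FIFO. This is the theorem proved here. Gao, Iyer and Topaloglu \cite{Gao19} obtain the same pattern in a broader study of a related model of competing firms; we do not reprove their results.

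The proof in \cite{Bodas16}, which is the only one we know for this model, has two layers. It imports the optimality and other properties of the HBF bidding function from \cite[Property~1]{Bodas14}. It then compares the two servers separately for low, high and intermediate delay costs. Our proof needs neither the imported result nor the three comparisons. Every option worth considering, FIFO included, corresponds to an upper limit in one integral, and the integrand changes sign at the customer's own delay cost. No first- or second-order conditions are involved.

Two ideas are borrowed. The sign argument is a form of the classical incentive compatibility argument for auctions \cite{Myerson81}. Abhishek, Kash and Key \cite{Abhishek12} used that argument for a priority auction run beside a fixed-price service with no queueing. The observation that the FIFO server duplicates one particular bid is already in \cite{Bodas16}. Our contribution is to combine the two into a direct proof of the whole theorem.

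Section~\ref{sec:prelims} sets up the model and states the one queueing formula that the proof uses. Section~\ref{sec:main} contains the theorem, its proof and an exact example. Section~\ref{sec:disc} comments on the scope of the argument.

\section{Notation and Preliminaries}
\label{sec:prelims}

We keep the notation of \cite{Bodas16}. Arrivals are Poisson with rate $\lambda$. Service requirements are i.i.d.\ with distribution $G$, which has unit mean and a finite second moment. Independently of these, each customer draws a type $\beta$ from an atomless distribution $F$ on $[a,b]$, where $0\le a<b<\infty$. A customer of type $\beta$ who pays $x$ and has expected sojourn time $d$ incurs the cost $x+\beta d$. The HBF server has rate $\mu_1$ and accepts any bid $x\ge0$. The FIFO server has rate $\mu_2$ and price $c>0$. Customers neither observe the queues nor balk. In \cite{Bodas16}, $F$ is absolutely continuous and $\mu_1=\mu_2$; we need neither restriction.

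A strategy is a pair $(p,X)$. Type $\beta$ joins the FIFO server with probability $p(\beta)$, and otherwise bids $X(\beta)$ at the HBF server. The arrival rates are $\lambda_2=\lambda\int p\,dF$ and $\lambda_1=\lambda-\lambda_2$, and the loads are $\rho_i=\lambda_i/\mu_i$. We assume throughout that $0<\rho_1<1$ and $\rho_2<1$. This is implicit in \cite{Bodas16}, and it makes the following steady-state quantities well defined. Let $D_2$ be the expected sojourn time at the FIFO server. At the HBF server, the type profile and the mean residual service time seen by an arrival are
\begin{align*}
F_1(\beta)&=\frac{\lambda}{\lambda_1}\int_a^\beta \bigl(1-p(y)\bigr)\,dF(y),\\
W_0&=\frac{\lambda_1}{2}\int_0^\infty\tau^2\,dG(\mu_1\tau).
\end{align*}

As in \cite{Bodas16}, HBF delays are given by Kleinrock's formula \cite{Kleinrock67}. If the bids are i.i.d., independent of the arrival and service times, and have a continuous distribution function $B$, then a customer who bids $x$ has expected sojourn time
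\begin{equation}
\label{eq:kleinrock}
\frac1{\mu_1}+\frac{W_0}{\bigl(1-\rho_1+\rho_1B(x)\bigr)^2}.
\end{equation}
This holds for every such $B$ and says nothing about which bids are optimal.

A strategy is an \emph{equilibrium} if, when everyone else follows it, each action that it prescribes to a type minimizes that type's cost among all actions, namely FIFO and all bids $x\ge0$. Write $D_1(\beta)$ for the expected sojourn time at the bid $X(\beta)$. An equilibrium satisfies in particular the Wardrop conditions
\begin{equation}
\label{eq:wardrop}
\begin{aligned}
p(\beta)>0&\ \Rightarrow\ c+\beta D_2\le X(\beta)+\beta D_1(\beta),\\
p(\beta)<1&\ \Rightarrow\ c+\beta D_2\ge X(\beta)+\beta D_1(\beta).
\end{aligned}
\end{equation}
These include the conditions of \cite[Eq.~(3)]{Bodas16}, where the premise $p^E(\beta)\ge0$ is a misprint for $p^E(\beta)>0$.

\section{Establishing the Wardrop Equilibrium}
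\label{sec:main}

We now state and prove the theorem of Bodas and Manjunath.

\begin{theorem}
\label{thm:main}
Let $a<\beta_1<\beta_2<b$ and $t\in[0,1]$, and put
\[
p^E(\beta)=
\begin{cases}
1,&\beta_1<\beta<\beta_2,\\
t,&\beta\in\{\beta_1,\beta_2\},\\
0,&\text{otherwise.}
\end{cases}
\]
Take $\rho_1$, $F_1$, $W_0$ and $D_2$ for this routing, under the assumptions of Section~\ref{sec:prelims}. For $\beta\in[a,b]$ put
\begin{align}
X^E(\beta)&=\int_a^\beta\frac{2\rho_1W_0\,y}{\bigl(1-\rho_1+\rho_1F_1(y)\bigr)^3}\,dF_1(y),
\label{eq:X}\\
D_1(\beta)&=\frac1{\mu_1}+\frac{W_0}{\bigl(1-\rho_1+\rho_1F_1(\beta)\bigr)^2}.
\label{eq:D}
\end{align}
Suppose that
\begin{equation}
\label{eq:cond}
\begin{gathered}
X^E(\beta_1)=c,\\
X^E(\beta_1)+\beta_1D_1(\beta_1)=c+\beta_1D_2.
\end{gathered}
\end{equation}
Then $(p^E,X^E)$ is an equilibrium. In particular, it satisfies the Wardrop conditions \eqref{eq:wardrop}.
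\end{theorem}

\begin{IEEEproof}
For $\gamma\in[a,b]$, call the payment--delay pair $(X^E(\gamma),D_1(\gamma))$ \emph{outcome $\gamma$}. Define the nonnegative measure
\[
d\nu(y)=\frac{2\rho_1W_0}{\bigl(1-\rho_1+\rho_1F_1(y)\bigr)^3}\,dF_1(y).
\]
Then $X^E(\gamma)=\int_a^\gamma y\,d\nu$. Since $F_1$ is continuous, the substitution $u=F_1(y)$ gives $D_1(\gamma)=D_1(a)-\int_a^\gamma d\nu$. So the cost of outcome $\gamma$ to type $\beta$ is
\begin{equation}
\label{eq:key}
X^E(\gamma)+\beta D_1(\gamma)=\beta D_1(a)+\int_a^\gamma(y-\beta)\,d\nu(y).
\end{equation}
The integrand is negative to the left of $\beta$ and positive to the right, so \emph{this cost is least at $\gamma=\beta$}. It remains to match actions with outcomes.

\emph{Bidding.} The function $X^E$ is continuous and nondecreasing. The integrand in \eqref{eq:X} is positive for $y>0$, so any interval on which $X^E$ is constant has $F_1$-measure zero. Hence the bid distribution $B$ is continuous and $B(X^E(\gamma))=F_1(\gamma)$. By \eqref{eq:kleinrock}, the bid $X^E(\gamma)$ yields outcome $\gamma$. These bids fill $[0,X^E(b)]$, and a bid above $X^E(b)$ pays more than $X^E(b)$ for the same delay.

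\emph{Joining FIFO.} Since $\beta_1>0$, \eqref{eq:cond} says that $(c,D_2)$ is outcome $\beta_1$. Since $F_1$ is constant on $[\beta_1,\beta_2]$, it is also outcome $\gamma$ for every $\gamma$ in that interval.

Thus no action costs type $\beta$ less than outcome $\beta$, and every action prescribed to type $\beta$ yields outcome $\beta$.
\end{IEEEproof}

\begin{remark}
By \eqref{eq:key}, joining FIFO costs type $\beta$ exactly
\[
\int_\beta^{\beta_1}(y-\beta)\,d\nu(y)
\]
more than its best bid, where the integral is oriented. The types in $[\beta_1,\beta_2]$ are therefore indifferent between the servers. If $F$ is strictly increasing on $[a,b]$, all other types strictly prefer the HBF server.
\end{remark}

The following example satisfies \eqref{eq:cond} exactly.

\noindent\textbf{Example:} As in \cite{Bodas16}, take exponential service, $\mu_1=\mu_2=5$, $\lambda=4$ and $F$ uniform on $[0,10]$. Choose $\beta_1=5/18$ and $\beta_2=35/6$. Then $\lambda_1=16/9$, $\lambda_2=20/9$ and $D_2=1/(5-\lambda_2)=9/25$. For $y\le\beta_1$,
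\[
D_1(y)=\frac15+\frac{16/9}{(29/9+2y/5)^2},
\]
so $D_1(\beta_1)=9/25=D_2$. Integration by parts gives
\[
X^E(\beta_1)=\int_0^{\beta_1}\bigl(D_1(y)-D_1(\beta_1)\bigr)\,dy=\frac{2}{1305}.
\]
The theorem therefore applies with $c=2/1305$. We have not reused the thresholds $1.67$ and $5.66$ of \cite{Bodas16}, because the waiting time in that example omits a factor $\lambda_1$. Those thresholds give $D_1(\beta_1)\approx0.426$ by \eqref{eq:D}, whereas $D_2\approx0.294$.

\section{Discussion}
\label{sec:disc}

Identity \eqref{eq:key} has a plain meaning. Starting from the lowest priority, a customer who overtakes the bidders of type $y$ saves the time $d\nu(y)$ and pays $y$ for each unit saved. Type $\beta$ keeps buying until this unit price reaches $\beta$. No time is on sale at unit prices between $\beta_1$ and $\beta_2$, so all the intermediate types stop at the same outcome. Condition \eqref{eq:cond} says that the FIFO server offers that outcome.

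The second server enters the proof only through the pair $(c,D_2)$. The proof therefore covers the extension, noted in \cite{Bodas16}, to any discipline whose expected delay is the same for all types. It also covers a minimum bid $M<c$: subtract $M$ from every payment, which replaces $c$ by $c-M$.

Like the original, Theorem~\ref{thm:main} assumes thresholds that satisfy \eqref{eq:cond}. It does not assert that every equilibrium has two interior thresholds, and that assertion would be false. Indeed, the proof applies unchanged when $\beta_2=b$. Take exponential service, $\mu_1=\mu_2=6$, $\lambda=5$, $F$ uniform on $[0,5]$, $\beta_1=3$ and $\beta_2=5$. Then $D_1(3)=D_2=1/4$ and $X^E(3)=1/4$. At the price $c=1/4$ it is thus an equilibrium for all types above $3$ to choose FIFO. Lemma~2 of \cite{Bodas16} would exclude this routing, but its proof gives the highest bidder the sojourn time $1/\mu_1$, while without preemption that time is $1/\mu_1+W_0$. Neither proof of the two-threshold theorem relies on that lemma.

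\begin{thebibliography}{9}

\bibitem{Kleinrock67}
L.~Kleinrock, ``Optimum bribing for queue position,'' \emph{Operations Research}, vol.~15, no.~2, pp.~304--318, 1967.

\bibitem{Wardrop52}
J.~G. Wardrop, ``Some theoretical aspects of road traffic research,'' \emph{Proceedings of the Institution of Civil Engineers, Part II}, vol.~1, pp.~325--378, 1952.

\bibitem{Lui85}
F.~T. Lui, ``An equilibrium queuing model of bribery,'' \emph{Journal of Political Economy}, vol.~93, pp.~760--781, 1985.

\bibitem{Glazer86}
A.~Glazer and R.~Hassin, ``Stable priority purchasing in queues,'' \emph{Operations Research Letters}, vol.~4, pp.~285--288, 1986.

\bibitem{Bodas14}
T.~Bodas, M.~Ali, and D.~Manjunath, ``A system with a choice of highest-bidder-first and FIFO services,'' in \emph{Proceedings of ValueTools}, 2014.

\bibitem{Bodas16}
T.~Bodas and D.~Manjunath, ``On threshold routing in a service system with highest-bidder-first and FIFO services,'' arXiv:1611.05014, 2016.

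\bibitem{Gao19}
J.~Gao, K.~Iyer, and H.~Topaloglu, ``When fixed price meets priority auctions: Competing firms with different pricing and service rules,'' \emph{Stochastic Systems}, vol.~9, no.~1, pp.~47--80, 2019.

\bibitem{Myerson81}
R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1, pp.~58--73, 1981.

\bibitem{Abhishek12}
V.~Abhishek, I.~A. Kash, and P.~Key, ``Fixed and market pricing for cloud services,'' arXiv:1201.5621, 2012 (revised 2017).

\end{thebibliography}

\end{document}
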